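# A Consistent Empirical Likelihood Information Criterion for Exponentially Many Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria built on empirical likelihood can choose among models defined by estimating equations when no distribution is specified. Chen, Wang, Wu and Li proved that their criterion ELCIC, which accepts plug-in estimators, is consistent in fixed dimension, and left the high-dimensional theory open. We embed ELCIC in a family of criteria that scan sparse sets of equations and may delete observations at a fixed price. We prove consistency for general model selection with $r=\exp\{o(n)\}$ equations and $\exp\{o(n)\}$ misspecified competitors. The theorem needs only uniformly integrable second moments. It requires no differentiability and assumes nothing about candidates larger than the true model. At this generality, the range of $r$, the penalty constants and the constant in the required signal strength cannot be improved. The proof rests on a finite-sample, Gaussian-type deviation inequality for empirical likelihood in dimension $o(n)$.

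## 1. Introduction

Many selection problems, such as the choice of covariates, of a correlation structure or of a tuning parameter, concern models that are specified only through estimating equations. Empirical likelihood (Qin and Lawless, 1994; Owen, 2001) provides a substitute for the missing likelihood. Criteria based on it were studied by Hong, Preston and Shum (2003) and Variyath, Chen and Abraham (2010). Chen, Wang, Wu and Li (2022), cited below as CWWL, evaluated the empirical likelihood at external plug-in estimators and added the BIC penalty. Their main result, Theorem 4, says that this criterion, ELCIC, selects the true model with probability tending to one when the number $r$ of equations and the list of candidates are fixed. For high dimensions they suggested a doubly penalized criterion and a screening step, and left the theory to future work.

Existing high-dimensional results do not settle the question. Limit laws for the empirical likelihood ratio allow polynomial growth of $r$ (Hjort, McKeague and Van Keilegom, 2009), most recently $r=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian equations (Shen and Xu, 2026). Chang, Tang and Wu (2018) reached exponential $r$ by penalizing the Lagrange multiplier, and Chang, Shi and Zhang (2021) extended this to moment selection with $\log r=o(n^{1/3})$. Both papers assume smooth equations with more than four moments. They establish properties of a sparse local optimizer, whereas an information criterion has to rank the true model ahead of every other candidate.

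Here we study a family of criteria, called sparse ELCIC (SELCIC), that contains ELCIC. Our main result, Theorem 3, proves consistency in the general setting of CWWL for $\log r=o(n)$, under uniformly integrable second moments. For sparse means it attains the exact Gaussian recovery threshold. Applied to ELCIC itself, it removes the third moments and the derivatives assumed by CWWL. We also show that deleting observations is essential to this range: without it, the criterion can fail under $q$ bounded moments once $\log r\gg n^{1-1/q}$.

Section 2 defines the criterion and states the main result. Section 3 treats three cases and establishes sharpness, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Empirical Likelihood

Let $D_1,\dots,D_n$ be independent copies of $D$, and let $g(D,\gamma)\in\mathbb R^r$ be the full estimating equations. For $J\subset\{1,\dots,r\}$, write $g_J$ for the corresponding subvector. Unless stated otherwise, the law of $D$, the equations, the candidates and the tuning parameters may depend on $n$. Suprema are assumed measurable, and $\log t=-\infty$ for $t\le0$.

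For vectors $z_1,\dots,z_n$ and an integer $k\ge0$, define
$$
\ell_k(z)=\max_{I\subset\{1,\dots,n\},\ |I|\le k}\ \sup_\lambda\Big\{2\sum_{i\notin I}\log(1+\lambda^Tz_i)-|I|\Big\}.\tag{2.1}
$$
Thus $\ell_0$ is the dual form of minus twice the log empirical likelihood ratio. For $k>0$, up to $k$ observations may be deleted at unit price. This prevents a few outliers from hiding a violated equation, much as in trimmed means (Lugosi and Mendelson, 2021). Clearly $\ell_k\ge0$, and for any matrix $A$,
$$
\ell_k(Az)\le\ell_k(z),\quad\text{with equality if $A$ is invertible.}\tag{2.2}
$$
We write $\ell_k(J,\gamma)$ when $z_i=g_J(D_i,\gamma)$.

### 2.2 Construction of SELCIC

Each candidate $M$ has an integer size $p(M)\ge0$ and a plug-in estimator $\hat\gamma_M$, which may be computed from the same data. The criterion of CWWL is
$$
\mathrm{ELCIC}(M)=\ell_0(\{1,\dots,r\},\hat\gamma_M)+p(M)\log n .
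$$
It is infinite whenever the vectors $g(D_i,\hat\gamma_M)$ are linearly independent, as is typical for $r\ge n$. Some modification is therefore unavoidable.

Attach to $M$ a nonrandom, possibly empty, set $J_M$ of equations that are always used. Allow up to $m$ further equations at price $b>0$ each. For $a>0$, put
$$
Q_M(\gamma)=\max_{J\supset J_M,\ |J\setminus J_M|\le m}\{\ell_k(J,\gamma)-b|J\setminus J_M|\},
$$
$$
\mathrm{SELCIC}(M)=Q_M(\hat\gamma_M)+a\,p(M),\tag{2.3}
$$
where $\ell_k(\emptyset,\gamma)=0$. Note that $Q_M\ge0$. The choice $m=k=0$, $J_M=\{1,\dots,r\}$ and $a=\log n$ gives ELCIC exactly.

The price $b$ is an $L_0$ version of the multiplier penalty of Chang, Tang and Wu (2018). Leaving some multipliers unpenalized follows Chang, Shi and Zhang (2021). Penalties of size $2\log r$ go back to Foster and George (1994); see also Chen and Chen (2008).

### 2.3 Model Selection Consistency of SELCIC

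Fix a nondecreasing function $\omega:[0,\infty)\to[0,1]$, not depending on $n$, with $\omega(t)\to0$ as $t\to0$. Call a random variable $f$ *regular* if
$$
Ef^2=1,\qquad E\{f^2\min(1,t|f|)\}\le\omega(t)\quad(t>0).
$$
Call a vector $Z$ regular if $u^TZ$ is regular for every unit vector $u$. A family of normalized variables is regular for some $\omega$ exactly when their squares are uniformly integrable. A bounded moment of any order $q>2$ suffices.

The first theorem treats equations that hold at least approximately. The variable $B$ will absorb the error of the plug-in estimator.

**Theorem 1.** *For $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,\omega)>0$ with the following property. Let $(Z_i,B_i)$ be independent copies of $(Z,B)$, where $Z\in\mathbb R^d$ is regular and $B\ge0$. Put $v=\sqrt n(\|EZ\|+EB)$. If $x>0$ and $d+k+x+v^2\le cn$, then with probability at least $1-e^{-x}$,*
$$
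\ell_k(z)^{1/2}\le(1+\varepsilon)(\sqrt d+\sqrt{2x})+40v/\varepsilon
$$
*simultaneously for all $z_1,\dots,z_n$ with $\|z_i-Z_i\|\le B_i$.*

For $v=0$ this is, up to the factor $1+\varepsilon$, the usual deviation bound for the norm of a standard Gaussian vector. The next theorem treats a violated equation.

**Theorem 2.** *For $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,\omega)>0$ with the following property. Let $(f_i,B_i)$ be independent copies of $(f,B)$, where $f$ is regular with mean $\mu$, $B\ge0$ and $EB\le c\mu$. Suppose that $x,y>0$, $x+y\le cn$ and*
$$
\sqrt n\,\mu\ge(1+\varepsilon)(\sqrt y+\sqrt{2x}).
$$
*With probability at least $1-2e^{-x}$, every real sequence with $z_i\ge f_i-B_i$ satisfies $\ell_k(z)\ge y$, provided that $k\ge x+y$ or $\min_iz_i\ge-n\mu/\{27(x+y)\}$.*

Let $M_0$ be the true model, and put $p_0=p(M_0)$ and $d_0=|J_{M_0}|$. Let $\mathcal J$ be the collection of nonempty sets over which $Q_{M_0}$ maximizes, and put $c_J=a+b|J\setminus J_{M_0}|$.

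**Condition 1** (Penalties). We have $b\to\infty$, $\min_{J\in\mathcal J}c_J\to\infty$, $a+mb+k=o(n)$ and
$$
\limsup_{n\to\infty}\Big(\frac{d_0}{a}+\frac{2\log r}{b}\Big)<1 .\tag{2.4}
$$

When $d_0=o(a)$, (2.4) asks for $b\ge(2+\varepsilon)\log r$. When $m=0$, the value of $b$ is immaterial, and (2.4) asks for $a\ge(1+\varepsilon)d_0$.

**Condition 2** (Estimator under the True Model). There are nonrandom sets $C_1,\dots,C_N$, with centres $\gamma_\nu\in C_\nu$, such that with probability tending to one
$$
Q_{M_0}(\hat\gamma_{M_0})\le\sup\{Q_{M_0}(\gamma):\gamma\in C_1\cup\dots\cup C_N\}.\tag{2.5}
$$
For each $\nu$ and $J\in\mathcal J$, the matrix $\Sigma=E\{g_J(D,\gamma_\nu)g_J(D,\gamma_\nu)^T\}$ is finite and nonsingular, and $Z=\Sigma^{-1/2}g_J(D,\gamma_\nu)$ is regular. With $B=\sup_{\gamma\in C_\nu}\|\Sigma^{-1/2}g_J(D,\gamma)-Z\|$, we have, uniformly in $\nu$ and $J$,
$$
\log N+n(\|EZ\|+EB)^2=o(c_J).
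$$

Inequality (2.5) holds if $\hat\gamma_{M_0}$ falls in one of the sets. It also holds with the single set $\{\gamma_0\}$ if $\hat\gamma_{M_0}$ minimizes $Q_{M_0}$ over a region containing $\gamma_0$. No exact solution of $Eg(D,\gamma)=0$ is required.

Call $M\ne M_0$ a *rival* if $p(M)\le p_0$. A *witness* $w$ consists of a nonrandom parameter set $C_w$, a centre $\gamma_w\in C_w$ and a vector $u_w\in\mathbb R^r$, such that $f_w=u_w^Tg(D,\gamma_w)$ is regular. Put
$$
\mu_w=Ef_w,\qquad B_w=\sup_{\gamma\in C_w}|u_w^Tg(D,\gamma)-f_w|.
$$

**Condition 3** (Identifiability). There are a fixed $\varepsilon\in(0,1)$, a finite family of witnesses and numbers $x_w,y_w>0$ such that $\sum_we^{-x_w}\to0$ and, uniformly in $w$,
$$
x_w+y_w=o(n),\qquad EB_w=o(\mu_w),\qquad \sqrt n\,\mu_w\ge(1+\varepsilon)(\sqrt{y_w}+\sqrt{2x_w}).\tag{2.6}
$$
With probability tending to one, every rival $M$ has a witness with $\hat\gamma_M\in C_w$ for which $j=|\mathrm{supp}(u_w)\setminus J_M|$ satisfies
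$$
j\le m,\qquad bj+a\{p_0-p(M)+1\}\le y_w.\tag{2.7}
$$

In words, each rival violates some sparse combination of the equations. The violation must cover the penalties, measured by $y_w$, and the multiplicity of the witnesses, measured by $x_w$. Section 3 derives Conditions 2 and 3 from elementary assumptions.

**Condition 4** (Deletion). Either (a) $k\ge\max_w(x_w+y_w)$, or

(b) $nP\big[|f_w|+B_w>n\mu_w/\{27(x_w+y_w)\}\text{ for some }w\big]\to0$.

Alternative (a) is only a choice of tuning parameter. Alternative (b) restricts the tails and permits $k=0$. We can now state the main result.

**Theorem 3.** *Under Conditions 1–4,*
$$
P\Big[\inf_{M\ne M_0}\mathrm{SELCIC}(M)>\mathrm{SELCIC}(M_0)\Big]\to1 .
$$

The candidates with $p(M)>p_0$ are unrestricted in number, in form and in their estimators. For the original statistic we obtain the following.

**Corollary 1.** *Let the law of $D$, the equations $g$, the model $M_0$ and the finite list of rivals be fixed. Take $m=k=0$ and $J_M=\{1,\dots,r\}$. Suppose that:*

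1. *$g(D,\gamma_0)$ has mean zero and a finite nonsingular covariance matrix, and $\hat\gamma_{M_0}-\gamma_0=O_p(n^{-1/2})$;*
2. *$E\sup_{\|\gamma-\gamma_0\|\le t}\|g(D,\gamma)-g(D,\gamma_0)\|=O(t)$ as $t\to0$;*
3. *for each rival, $\hat\gamma_M$ converges in probability to some $\gamma_M$ with $Eg(D,\gamma_M)\ne0$, and $g(D,\cdot)$ is almost surely continuous at $\gamma_M$ and has a square integrable envelope near $\gamma_M$.*

*Then the conclusion of Theorem 3 holds for any $a\to\infty$ with $a=O(\sqrt n)$. In particular it holds for ELCIC.*

Compared with Theorem 4 of CWWL, this drops the derivatives, the third moments, the covariance bound on the estimator and all requirements on larger models. The continuity and envelope in item 3 make explicit the local uniformity needed to apply their pointwise Theorem 3 at a random estimator.

## 3. Case Studies and Sharpness

### 3.1 Three Families of Estimating Equations

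Throughout this section, $K\ge1$, $q>2$ and $\varepsilon\in(0,1)$ are fixed.

**Case 1: General Estimating Equations.** For $M_0$ and each rival, let $\hat\gamma_M$ lie in a nonrandom set $\Gamma_M$, contained in a ball of radius $n^K$ in an affine space of dimension $p(M)$. For these models, and for all $j\le r$, $\gamma\in\Gamma_M$ and $t>0$, assume that
$$
Eg_j(D,\gamma)^2\ge1/K,\qquad E|g_j(D,\gamma)|^q\le K,
$$
$$
E\sup_{\gamma'\in\Gamma_M,\ \|\gamma'-\gamma\|\le t}|g_j(D,\gamma')-g_j(D,\gamma)|\le n^Kt .
$$
Write $G(\gamma)=Eg(D,\gamma)$. Suppose there are at most $R\ge1$ rivals, and that $\|G(\gamma)\|_\infty\ge\Delta$ on each of their sets $\Gamma_M$.

**Corollary 2.** *Take $m=1$, $J_M=\emptyset$, $a=\log n$ and $b\ge(2+\varepsilon)\log r$, with $(p_0+1)\log n=o(b)$, $b+\log R=o(k)$ and $k=o(n)$. SELCIC is consistent if*
$$
\|G(\hat\gamma_{M_0})\|_\infty=o_p(\sqrt{b/n})\qquad\text{and}\qquad n\Delta^2\ge10K(b+\log R).
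$$

If $\Delta$ is fixed and $\|G(\hat\gamma_{M_0})\|_\infty=o_p(1)$, suitable $b$ and $k$ exist as soon as
$$
\log r+\log R+p_0\log n=o(n).
$$
The candidates need not be nested, and the equations may be discontinuous and arbitrarily dependent. The setting therefore accommodates problems such as the joint selection of mean and correlation structures considered by CWWL.

**Case 2: Generalized Linear Models.** Let $X\in\mathbb R^r$ with $r\to\infty$, and let $Y=h(X^T\beta_0)+e$ with $E(e\mid X)=0$. The inverse link $h$ is fixed and continuously differentiable, with $0<h'\le K$. This includes linear, logistic and probit regression. Take $g(D,\beta)=X\{Y-h(X^T\beta)\}$.

All $2^r$ subsets are candidates, with $p(M)=|M|$ and $J_M=M$. Let $M_0=\mathrm{supp}(\beta_0)$ have size $s$ with $1\le s\le m$. Let $\|\beta_0\|\le K$ and $\beta_{\min}=\min_{j\in M_0}|\beta_{0j}|$. For unit vectors $u$ with at most $2m$ nonzero entries, assume that
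$$
E(u^TX)^2\ge1/K,\quad E(e\,u^TX)^2\ge1/K,\quad E|u^TX|^{2q}\le K,\quad E|e\,u^TX|^q\le K.
$$
For $|M|\le s$, let $\hat\beta_M$ be any estimator supported in $M$ with norm at most $K$. Assume that $\|\hat\beta_{M_0}-\beta_0\|=O_p(\sqrt{s/n})$.

**Corollary 3.** *Let $a\ge\log n$, $s\log(2s)=o(a)$, $b\ge(2+\varepsilon)\log r$, $m(a+b)=o(k)$ and $k=o(n)$. There is $C_*=C_*(K,q,h)$ such that SELCIC is consistent if $n\beta_{\min}^2\ge C_*(a+b)$.*

If $r\ge n$ and $s\log(2s)=o(\log r)$, one may take $a$ and $b$ of order $\log r$. The requirement is then $\beta_{\min}\gtrsim\sqrt{\log r/n}$, the order that is necessary even for Gaussian linear models (Wainwright, 2009).

**Case 3: Sparse Moment Structures.** Let $g(D,\gamma)=X-\gamma$ with $X\in\mathbb R^r$ and $r\to\infty$. Put $\gamma_0=EX$ and $M_0=\mathrm{supp}(\gamma_0)$, with $s=|M_0|\ge1$. If $X$ lists the pairwise products of a centred response vector, this is the selection of a covariance pattern. Assume only that each $(X_j-\gamma_{0j})/\sigma_j$ is regular, where $\sigma_j^2=\mathrm{var}(X_j)$.

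All subsets are candidates, with $p(M)=|M|$, $J_M=\emptyset$ and $m=1$. Let $\hat\gamma_M$ minimize $Q_M$ over vectors supported in $M$. A minimizer exists because $Q_M$ is lower semicontinuous and is infinite outside a compact set. Put $\delta=\min_{j\in M_0}|\gamma_{0j}|/\sigma_j$.

**Corollary 4.** *Let $\log r=o(n)$, $a=1/r$ and $b=(2+\varepsilon)\log r$, and suppose that*
$$
\sqrt n\,\delta\ge(1+\varepsilon)\big(\sqrt{2\log r}+\sqrt{2\log s}\big).
$$
*SELCIC is consistent if $\log r=o(k)$ and $k=o(n)$. It is also consistent with $k=0$ if $s$ and the standardized $q$th absolute moments are bounded and $\min(\delta,1)\gg n^{1/q-1}\log r$.*

### 3.2 Sharpness

**Theorem 4.** *Let $g(D,\gamma)=X-\gamma$ and $r\to\infty$.*

*(a) (Signal and dimension.) Let $X\sim N(\delta1_{M_0},I_r)$, where $1\le|M_0|=s\le r/2$ and $0<\sqrt n\,\delta\le(1-\varepsilon)(\sqrt{2\log r}+\sqrt{2\log s})$. Then every selector $\hat M$ has $\min_{M_0}P(\hat M=M_0)\to0$.*

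*(b) (Penalties.) Let $k=0$ and $\log r=o(n)$. In each of the following situations there is a problem satisfying Conditions 2–4 in which SELCIC selects $M_0$ with probability tending to zero:*

- *$m=0$, $J_M=\{1,\dots,r\}$, $r=o(\sqrt n)$ and $a\le(1-\varepsilon)r$;*
- *$m=1$, $J_M=\emptyset$ and $a+b\le(2-\varepsilon)\log r$.*

*(c) (Deletion.) In Case 3, let $k=0$, $\log r=o(n)$, $n^{-1/2}\le\delta_0\le1$ and $\delta_0=o(n^{1/q-1}\log r)$. There are laws with $\gamma_0=(\delta_0,0,\dots,0)^T$, variances in $[1,2]$ and absolute central $q$th moments at most $2$ under which, whatever $a$ and $b$ are, the probability in Theorem 3 tends to zero.*

Part (a) is the known Gaussian threshold (see Butucea et al., 2018); a short proof is included. Together with Corollary 4, it shows that neither coefficient in $\sqrt{y_w}+\sqrt{2x_w}$ can be lowered in (2.6). It also shows that no method can recover all fixed signals when $\log r$ is of order $n$.

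Part (b) shows that each coefficient in (2.4) is sharp when the other term is negligible. Part (c) matches the last statement of Corollary 4. Without deletion, the boundary for $\log r$ is $n^{1-1/q}$ for fixed signals, and $n^{1-2/q}$ for signals of the optimal order. With deletion, both boundaries move to $n$.

## 4. Discussion

The consistency of ELCIC extends to exponentially many estimating equations once the multiplier is made sparse and a vanishing fraction of the observations may be deleted. The extension keeps the freedom to use external estimators and applies beyond variable selection.

Three limitations remain. First, the sharpness statements concern the class of problems covered by Theorem 3, and particular families of candidates may tolerate smaller penalties. Second, Corollary 3 allows any estimator with the stated rate and pays for this through $a\gg s\log(2s)$; we do not claim that it is optimal for large $s$. Third, the maxima in (2.1) and (2.3) are combinatorial. Efficient computation and finite-sample tuning are not addressed here.

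# Supplementary Material

## S1. Technical Proofs

Put $\tau=e^{-1/2}$, so that $1/2<\tau<2/3$ and $2\log\tau=-1$.

Exponential bounds for logarithmically transformed sums follow Catoni (2012); see Waudby-Smith and Ramdas (2024) for their link with empirical likelihood. We obtain uniformity in the multiplier by Gaussian smoothing, as in Catoni and Giulini (2017). The additional step here is to smooth in *complex* directions, where subharmonicity ensures that nothing is lost.

### S1.1 Proof of Theorem 1

For $\zeta\in\mathbb C^d$, with $\zeta^TZ=\sum_j\zeta_jZ_j$, define
$$
H(\zeta)=\max(|1+\zeta^TZ|,\tau)+B\|\zeta\| .
$$
Let $H_i$ be the same function built from $(Z_i,B_i)$. For $\lambda\in\mathbb R^d$ and $\sigma>0$, let $\rho_\lambda$ be the law of $\lambda+\sigma(V+\sqrt{-1}\,V')$, where $V$ and $V'$ are independent standard Gaussian vectors.

**Lemma 1.** *(i) For every value of $(Z,B)$, we have $\log H(\lambda)\le\int\log H\,d\rho_\lambda$.*

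*(ii) There is an absolute constant $C_0$ such that, for $0<\theta\le1$,*
$$
EH(\zeta)^\theta\le1+\theta\Big\{(\|EZ\|+2EB)\|\zeta\|-\frac{1-\theta}2\|\mathrm{Re}\,\zeta\|^2+\frac12\|\mathrm{Im}\,\zeta\|^2\Big\}+C_0\|\zeta\|^2\omega(\|\zeta\|).
$$

*Proof.* (i) Let $W$ be a rotation-invariant complex Gaussian variable. Jensen's formula gives
$$
E\log|w_0+W|=E\log\max(|w_0|,|W|)\ge\log|w_0|.
$$
Hence $\int\log|1+\zeta^TZ|\,d\rho_\lambda\ge\log|1+\lambda^TZ|$. Since $\|\zeta\|\ge|\lambda^T\zeta|/\|\lambda\|$, the same fact gives $\int\log\|\zeta\|\,d\rho_\lambda\ge\log\|\lambda\|$; this is trivial for $\lambda=0$. The function
$$
(s_1,s_2)\mapsto\log\{\max(e^{s_1},\tau)+Be^{s_2}\}
$$
is convex and nondecreasing in each argument. Jensen's inequality now proves (i).

(ii) For complex $w$ with $|w|\le1/3$, expand $|1+w|^\theta=\exp\{\theta\,\mathrm{Re}\log(1+w)\}$ to get
$$
\max(|1+w|,\tau)^\theta\le1+\theta\,\mathrm{Re}\,w-\frac{\theta(1-\theta)}2(\mathrm{Re}\,w)^2+\frac\theta2(\mathrm{Im}\,w)^2+C|w|^2\min(1,|w|).
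$$
For $|w|>1/3$ every term is $O(|w|^2)$, so the inequality holds for all $w$ with an absolute constant $C$.

Take $w=\zeta^TZ$ and use $EZZ^T=I_d$. Since $|w|\le2\max(|\mathrm{Re}\,w|,|\mathrm{Im}\,w|)$, regularity gives
$$
E\{|w|^2\min(1,|w|)\}\le8\|\zeta\|^2\omega(\|\zeta\|).
$$
Finally, $(A+t)^\theta\le A^\theta+2\theta t$ for $A\ge\tau$ and $t\ge0$, which accounts for the term $B\|\zeta\|$. ∎

*Proof of Theorem 1.* Set $\eta=\varepsilon/10$, $\pi=\sqrt{2x}/(\sqrt d+\sqrt{2x})$ and
$$
\theta=\eta+(1-3\eta)\pi,\qquad\alpha=\eta+(1-3\eta)(1-\pi),\qquad\sigma^2=\frac1{n\theta\alpha},\qquad\bar d=\frac d{\theta\alpha}.
$$
Then $\theta,\alpha\ge\eta$ and $\theta+\alpha=1-\eta$.

*Step 1: a bound for all multipliers.* Let $\Lambda(\zeta)=\log EH(\zeta)^\theta$. The variable
$$
\int\exp\Big\{\theta\sum_i\log H_i(\zeta)-n\Lambda(\zeta)\Big\}\,d\rho_0(\zeta)
$$
has mean one. It is therefore at most $e^x$ with probability at least $1-e^{-x}$, and we work on this event.

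Write $t^2=n\|\lambda\|^2$, so that $\mathrm{KL}(\rho_\lambda\|\rho_0)=\theta\alpha t^2/2$. Combine Lemma 1(i) with the entropy inequality $\int\phi\,d\rho_\lambda\le\mathrm{KL}(\rho_\lambda\|\rho_0)+\log\int e^\phi d\rho_0$. For all $\lambda\in\mathbb R^d$, this gives
$$
\Psi(\lambda):=2\sum_i\log H_i(\lambda)\le\frac{2x}\theta+\alpha t^2+\frac{2n}\theta\int\Lambda\,d\rho_\lambda .
$$
Under $\rho_\lambda$, the means of $n\|\mathrm{Re}\,\zeta\|^2$ and $n\|\mathrm{Im}\,\zeta\|^2$ are $t^2+\bar d$ and $\bar d$. Put $A^2=t^2+2\bar d$. By Lemma 1(ii) and $\log u\le u-1$,
$$
\Psi(\lambda)\le\frac{2x}\theta+\frac d\alpha-\eta t^2+4vA+\frac{2C_0n}\eta\int\|\zeta\|^2\omega(\|\zeta\|)\,d\rho_\lambda.\tag{S1.1}
$$

*Step 2: the remainder.* For any $\kappa>0$ we have $\omega(\|\zeta\|)\le\omega(\kappa)+\|\zeta\|^2/\kappa^2$. A Gaussian vector satisfies $E\|\zeta\|^4\le3(E\|\zeta\|^2)^2$. The last term of (S1.1) is therefore at most
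$$
\frac{2C_0}\eta A^2\Big\{\omega(\kappa)+\frac{3A^2}{n\kappa^2}\Big\}.
$$
Choose $\kappa$, and then $c_1=c_1(\eta,\omega)>0$, so that this is at most $\eta^2A^2/4$ whenever $A^2\le c_1n$. We also have
$$
4vA\le\frac{\eta^2A^2}4+\frac{16v^2}{\eta^2},\qquad\frac{\eta^2A^2}2\le\frac{\eta t^2}2+\frac{\eta d}\alpha .
$$
Thus, whenever $t^2+2\bar d\le c_1n$,
$$
\Psi(\lambda)\le U-\frac{\eta t^2}2,\qquad U=\frac{2x}\theta+\frac{(1+\eta)d}\alpha+\frac{16v^2}{\eta^2}.\tag{S1.2}
$$

*Step 3: localization.* Let $t_*^2=2(U+k+1)/\eta$. Then $t_*^2+2\bar d\le C(\eta)(d+k+x+v^2)$, so for small $c$ the bound (S1.2) holds throughout $t\le t_*$.

Fix $z$ with $\|z_i-Z_i\|\le B_i$ and $I$ with $|I|\le k$. Put $F_I(\lambda)=2\sum_{i\notin I}\log(1+\lambda^Tz_i)$. Since $1+\lambda^Tz_i\le H_i(\lambda)$ and $2\log H_i\ge-1$,
$$
F_I(\lambda)-|I|\le\Psi(\lambda).
$$
Hence $F_I-|I|\le U$ on the ball $t\le t_*$, and $F_I\le-1$ on its boundary. Because $F_I$ is concave and $F_I(0)=0$, it is negative everywhere outside the ball. It follows that $\ell_k(z)\le U$.

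Finally, the choice of $\theta$ and $\alpha$ gives
$$
U\le\frac{1+\eta}{1-3\eta}(\sqrt d+\sqrt{2x})^2+\frac{16v^2}{\eta^2},
$$
and $(1+\eta)/(1-3\eta)\le1+\varepsilon$. Taking square roots completes the proof. ∎

### S1.2 Proof of Theorem 2

Put
$$
T=\sqrt y+\sqrt{2x},\qquad t=\sqrt y+\frac{\varepsilon T}2,\qquad\theta=\frac{\sqrt{2x}}t,\qquad\lambda=\frac{(1+\varepsilon)Tt}{n\mu}.
$$
Then $T^2\le3(x+y)$, $\varepsilon T/2\le t\le3T/2$ and $\theta\le2/\varepsilon$. Moreover,
$$
\lambda\le t/\sqrt n\le3\sqrt c,\qquad\lambda\le9(x+y)/(n\mu).\tag{S1.3}
$$
It follows that
$$
\Xi:=n\{\lambda^2\omega(\lambda)+\lambda EB\}\le3T^2\{\omega(3\sqrt c)+c\}.\tag{S1.4}
$$

Let $\phi(w)=\max(1+w,\tau)^{-\theta}$ for real $w$. For some $C=C(\varepsilon)$, this function is $C\theta$-Lipschitz and satisfies
$$
\phi(w)\le1-\theta w+\tfrac12\theta(1+\theta)w^2+C\theta w^2\min(1,|w|).
$$
This follows from Taylor's theorem for $|w|\le1/3$, and from the Lipschitz bound otherwise. Therefore
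$$
n\log E\phi\{\lambda(f-B)\}\le\theta\{-n\lambda\mu+\tfrac12(1+\theta)t^2+C\Xi\}.
$$
By Markov's inequality, with probability at least $1-e^{-x}$,
$$
\begin{aligned}
S:=2\sum_i\log\max\{1+\lambda(f_i-B_i),\tau\}
&\ge2(1+\varepsilon)Tt-(1+\theta)t^2-2x/\theta-2C\Xi\\
&=t^2+\varepsilon Tt-2C\Xi\\
&\ge y+\varepsilon^2T^2/2-2C\Xi .
\end{aligned}
$$
By (S1.4), $S\ge y$ on this event if $c$ is small.

Let $N_-$ count the indices with $1+\lambda(f_i-B_i)<\tau$. Each such index has $\lambda|f_i|>1/6$ or $\lambda B_i>1/6$, so $EN_-\le216\,\Xi$. Since $N_-$ is binomial, for small $c$ we have
$$
Ee^{2N_-}\le\exp\{(e^2-1)EN_-\}\le e^{x+y}.
$$
Thus $N_-\le x+y$ with probability at least $1-e^{-x}$.

On the intersection of these two events, take $z_i\ge f_i-B_i$ and let $I=\{i:1+\lambda z_i<\tau\}$. Under the first proviso of the theorem, $|I|\le N_-\le k$. Under the second, (S1.3) gives $\lambda z_i\ge-1/3$, so $I$ is empty. In either case,
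$$
\ell_k(z)\ge2\sum_{i\notin I}\log(1+\lambda z_i)-|I|=2\sum_i\log\max(1+\lambda z_i,\tau)\ge S\ge y.\qquad∎
$$

### S1.3 Proof of Theorem 3

We show that, with probability tending to one,

- **(I)** $\mathrm{SELCIC}(M_0)<a(p_0+1)$;
- **(II)** $\mathrm{SELCIC}(M)\ge a(p_0+1)$ for every $M\ne M_0$.

*Proof of (I).* Choose $\varrho<1$ larger than the limit superior in (2.4). Then choose $\eta\in(0,1)$ with $(1+\eta)(\sqrt\varrho+\sqrt{2\eta})<1$. For $J\in\mathcal J$ with $j=|J\setminus J_{M_0}|$, put
$$
x_J=j\log r+j+\log N+\eta c_J .
$$
Apply Theorem 1, with $\varepsilon=\eta$ and $x=x_J$, to each pair $(Z,B)$ in Condition 2. This is permitted for large $n$, because $|J|+x_J=O(c_J)$, $v^2=o(c_J)$ and $c_J+k=o(n)$, all uniformly. There are at most $r^j$ sets $J$ with a given $j$. The total exceptional probability is therefore at most
$$
\sum_{j\ge0}e^{-j}\exp(-\eta\min_Jc_J)\to0 .
$$

By the Cauchy–Schwarz inequality, for large $n$,
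$$
\sqrt{d_0}+\sqrt{2j\log r}\le\Big(\frac{d_0}a+\frac{2\log r}b\Big)^{1/2}(a+bj)^{1/2}\le\sqrt{\varrho\,c_J}.
$$
Also $j+\log N=o(c_J)$ uniformly. Using (2.2), we obtain, outside the exceptional event and for all $J\in\mathcal J$ and $\gamma\in\bigcup_\nu C_\nu$,
$$
\ell_k(J,\gamma)^{1/2}\le\{(1+\eta)(\sqrt\varrho+\sqrt{2\eta})+o(1)\}\sqrt{c_J}.
$$
So there is a fixed $\kappa\in(0,1)$ with $\ell_k(J,\gamma)-bj\le\kappa(a+bj)-bj\le\kappa a$. The empty set, if admissible, contributes zero. By (2.5), $Q_{M_0}(\hat\gamma_{M_0})\le\kappa a$, which proves (I).

*Proof of (II).* If $p(M)>p_0$, the claim follows from $Q_M\ge0$.

For the rivals, apply Theorem 2 to every witness, as (2.6) permits for large $n$. The total exceptional probability is at most $2\sum_we^{-x_w}\to0$. For $\gamma\in C_w$, the numbers $z_i=u_w^Tg(D_i,\gamma)$ satisfy $z_i\ge f_w(D_i)-B_w(D_i)$. Condition 4(a) gives the first proviso of Theorem 2. Condition 4(b) gives the second, for all $w$ at once, with probability tending to one. Hence $\ell_k(z)\ge y_w$ for all $w$ and all $\gamma\in C_w$.

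Given a rival $M$, take its witness and put $J=J_M\cup\mathrm{supp}(u_w)$. By (2.2) and (2.7),
$$
Q_M(\hat\gamma_M)\ge y_w-bj\ge a\{p_0-p(M)+1\}.
$$
This proves (II). ∎

### S1.4 Proof of Corollary 1

Condition 1 holds because $d_0=r$ is fixed and $b$ may be taken arbitrarily large. Choose $\rho_n\to\infty$ with $\rho_n^2=o(a)$. For Condition 2, use the single ball of radius $\rho_n/\sqrt n$ around $\gamma_0$. Then $EZ=0$ and $n(EB)^2=O(\rho_n^2)=o(a)$.

Give each rival one witness, with centre $\gamma_M$, with $u_w$ the normalized positive multiple of $Eg(D,\gamma_M)$, and with $x_w=y_w=a(p_0+1)$. Let $C_w$ be a ball whose radius tends to zero slowly enough that $P(\hat\gamma_M\in C_w)\to1$. Then $\mu_w>0$ is fixed, and $EB_w\to0$ by dominated convergence. This gives Condition 3. A common $\omega$ exists because $\|Z\|$ and the finitely many $f_w$ are fixed and square integrable.

In Condition 4(b), the threshold is at least a constant times $\sqrt n$, and $|f_w|+B_w$ is bounded by a fixed square integrable variable $F$. Since $nP(F>c\sqrt n)\to0$ for every $c>0$, the condition holds. ∎

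### S1.5 Proof of Corollary 2

Here and below we use the standard volume bound. A subset of a ball of radius $R_0$ in dimension $p$ can be covered by at most $(1+2R_0/t)^p$ balls of radius $t$ centred in the subset. We call the intersections of these balls with the subset *cells*.

Condition 1 is immediate, and the moment bounds make all normalized $g_j(D,\gamma)$ regular. Use cells of radius $n^{-K-1}$. Any subset of one $\Gamma_M$ needs at most $\exp\{O(p_0\log n)\}=e^{o(b)}$ cells. On each cell, the normalized oscillation of $g_j$ has mean at most $\sqrt K/n$.

Choose $\epsilon_n\to0$ such that $\hat\gamma_{M_0}$ lies in
$$
\{\gamma\in\Gamma_{M_0}:\|G(\gamma)\|_\infty\le\epsilon_n\sqrt{b/n}\}
$$
with probability tending to one. Covering this set gives Condition 2, since $c_J=a+b$.

For each cell of each rival, choose $j$ with $|G_j|\ge\Delta$ at the centre. Let $f_w$ be the normalized $g_j$ at the centre, with the sign that makes its mean positive. Then $\mu_w\ge\Delta/\sqrt K\ge n^{-1/2}$, so $EB_w=o(\mu_w)$.

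Take $y_w=2b$ and $x_w=b+\log R$. Then $\sum_we^{-x_w}\le e^{-b+o(b)}$, and (2.7) holds for large $n$. Moreover,
$$
(\sqrt{y_w}+\sqrt{2x_w})^2\le9(b+\log R)\le0.9\,n\mu_w^2,
$$
and $x_w+y_w=o(k)$. Conditions 3 and 4(a) follow. ∎

### S1.6 Proof of Corollary 3

The constants $c,C>0$ below depend only on $K$, $q$ and $h$. Condition 1 holds because $d_0=s=o(a)$.

Let $\beta$ have at most $s$ nonzero entries and norm at most $K$, and put $\xi=\beta_0-\beta$. For a unit vector $u$ with at most $2m$ nonzero entries,
$$
u^Tg(D,\beta)=e\,u^TX+u^TX\{h(X^T\beta_0)-h(X^T\beta)\}.
$$
The two terms are orthogonal, and the second has $L^q$ norm at most $C\|\xi\|$. Hence
$$
E(u^Tg)^2\ge1/K,\qquad E|u^Tg|^q\le C,\qquad|Eu^Tg|\le C\|\xi\|.\tag{S1.5}
$$
In particular, all normalized combinations used below are regular.

Let $\mathcal E=\{|X^T\beta_0|\le T,\ |X^T\beta|\le T\}$. By the Cauchy–Schwarz and Chebyshev inequalities, $E\{(\xi^TX)^21_{\mathcal E^c}\}\le C\|\xi\|^2/T$. For a large fixed $T$, the monotonicity of $h$ then gives
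$$
E\,\xi^Tg(D,\beta)\ge\min_{|t|\le T}h'(t)\;E\{(\xi^TX)^21_{\mathcal E}\}\ge c\|\xi\|^2.\tag{S1.6}
$$
Choose $\rho_n\to\infty$ with $\rho_n^2s\log(2s)=o(a)$.

*Condition 2.* Consider the vectors supported in $M_0$ with $\|\beta\|\le K$ and $\|\xi\|\le\rho_n\sqrt{s/n}$. This set contains $\hat\beta_{M_0}$ with probability tending to one. Cover it by cells of radius $(ns)^{-1/2}$, so that $\log N\le s\log(1+2\rho_ns)=o(a)$. By (S1.5), $n\|EZ\|^2\le C\rho_n^2s=o(a)$. Also $B\le C(ns)^{-1/2}\|X_J\|\,\|X_{M_0}\|$, so $n(EB)^2\le C|J|=o(c_J)$.

*Conditions 3 and 4.* A rival $M$ has $j=|M_0\setminus M|\ge1$, $|M\setminus M_0|\le j$ and $s-|M|\le j$. There are at most $s^j(r+1)^j\le r^{3j}$ rivals with a given $j$.

Every possible value $\beta$ of $\hat\beta_M$ satisfies $\sqrt j\,\beta_{\min}\le\|\xi\|\le2K$. Split these values into $O(\log n)$ dyadic shells $t\le\|\xi\|<2t$, with $t\ge\sqrt j\,\beta_{\min}$. Cover each shell by at most $(1+4\rho_n\sqrt s)^s$ cells of radius $t/(\rho_n\sqrt s)$.

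At each centre, take $u_w$ to be the normalized positive multiple of $\xi$. Its support has exactly $j$ elements outside $M$. By (S1.5) and (S1.6),
$$
\mu_w\ge ct\ge c\sqrt j\,\beta_{\min},\qquad EB_w\le\frac{Ct}{\rho_n\sqrt s}\,(E\|X_M\|^2)^{1/2}\le\frac{Ct}{\rho_n}=o(\mu_w).
$$
Take $x_w=y_w=2j(a+b)$. Then (2.7) holds, and $x_w+y_w\le4m(a+b)=o(k)$. Since $r^{3j}\le e^{3jb/2}$,
$$
\sum_we^{-x_w}\le\sum_{j\ge1}\exp\{3jb/2+o(a)-2j(a+b)\}\to0 .
$$
Finally, $n\mu_w^2\ge c^2C_*j(a+b)$, which gives (2.6) when $C_*$ is large. ∎

### S1.7 Proof of Corollary 4

Condition 1 holds with $d_0=0$, and Condition 2 holds with the single set $\{\gamma_0\}$.

Every rival omits some $j\in M_0$. For each $j\in M_0$, use the witness with
$$
C_w=\{\gamma:\gamma_j=0\},\qquad f_w=\frac{\mathrm{sign}(\gamma_{0j})X_j}{(\sigma_j^2+\gamma_{0j}^2)^{1/2}},\qquad B_w=0.
$$
Since $|f_w|\le1+|X_j-\gamma_{0j}|/\sigma_j$, these variables are regular after $\omega$ is enlarged.

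Take $y_w=b+2$ and $x_w=\log s+\sqrt{\log r}$. Then (2.7) holds and $\sum_we^{-x_w}\to0$. Write $T=\sqrt{2\log r}+\sqrt{2\log s}$, which is $o(\sqrt n)$. Since $\mu_w\ge\delta/\sqrt{1+\delta^2}$,
$$
\sqrt n\,\mu_w\ge\{1+\varepsilon-o(1)\}T,\qquad\sqrt{y_w}+\sqrt{2x_w}\le\{1+\varepsilon/4+o(1)\}T.
$$
This gives Condition 3, with a smaller $\varepsilon$.

If $\log r=o(k)$, Condition 4(a) holds. Under the assumptions made for $k=0$, Markov's inequality bounds the expression in Condition 4(b) by
$$
Cns\Big\{\frac{\log r}{n\min(\delta,1)}\Big\}^q\to0.\qquad∎
$$

### S1.8 Proof of Theorem 4

(a) Under the uniform prior on sets of size $s$, the selector with the largest probability of success picks the $s$ largest sample means. With independent standard normal variables $V_j$, that probability is
$$
P\Big(\sqrt n\,\delta>\max_{j\le s}(-V_j)+\max_{j>s}V_j\Big).
$$
The maximum of $N$ such variables is $\sqrt{2\log N}+O_p(1)$, uniformly in $N\ge1$. Since $r-s\ge r/2$, the probability tends to zero.

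For the other two parts we need one fact. Let the coordinates $X_j$ be independent symmetric signs, with sample means $\bar X_j$. Then
$$
\ell_0(\{j\},0)=2n\,\mathrm{KL}\big\{\mathrm{Ber}\big(\tfrac{1+\bar X_j}2\big)\,\big\|\,\mathrm{Ber}\big(\tfrac12\big)\big\},
$$
except that it is infinite if all signs agree. By Pinsker's inequality, it is at least $n\bar X_j^2$. Cramér's moderate deviation theorem gives $P(\sqrt n\bar X_j>t)=\exp[-\{1+o(1)\}t^2/2]$ when $t\to\infty$ and $t=o(\sqrt n)$. By independence, for $\log r=o(n)$,
$$
P\Big\{\max_{2\le j\le r}\ell_0(\{j\},0)>(2-\varepsilon)\log r\Big\}\to1.\tag{S1.7}
$$

(b) Let $X$ consist of independent symmetric signs, and let $M_0=\{0\}$, with $p_0=0$. The other candidates are the lines spanned by the nonzero vectors of $\{-n,\dots,n\}^r$. Each has size one and is fitted by projecting $\bar X$ onto it.

There are no rivals, and $E(u^TX)^4\le3$ for unit vectors $u$, so Conditions 2–4 hold. One of the lines contains $\bar X$, and its criterion equals $a$. It therefore suffices to show that $Q_{M_0}(0)>a$ with probability tending to one.

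In the second situation this follows from (S1.7). In the first, take $\lambda=\bar X$. The variable $n\|\bar X\|^2$ has mean $r$ and variance at most $2r$. Writing $X^{(i)}$ for the observations, we have
$$
\max_i|\lambda^TX^{(i)}|=O_p(r/\sqrt n)=o_p(1),\qquad E\Big\|\frac1n\sum_iX^{(i)}X^{(i)T}-I_r\Big\|_F^2\le\frac{r^2}n\to0 .
$$
Expanding the logarithm gives
$$
Q_{M_0}(0)\ge2n\|\bar X\|^2-\{1+o_p(1)\}n\|\bar X\|^2=\{1+o_p(1)\}r,
$$
which exceeds $a$ with probability tending to one.

(c) Choose $L\to\infty$ with $n\delta_0/\log r=o(L)$ and $L=o(n^{1/q})$. Let $X_1=\delta_0+W$, where $W$ is symmetric, $|W|=L$ with probability $L^{-q}$, and $|W|=1$ otherwise. Let the other coordinates be independent symmetric signs. The stated moment bounds hold.

Since $nL^{-q}\to\infty$, both values $\delta_0\pm L$ are observed with probability tending to one. Every feasible multiplier for the first equation at $\gamma_1=0$ then satisfies $|\lambda|\le1/(L-1)$. Using $\log(1+t)\le t$,
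$$
\ell_0(\{1\},0)\le\frac{2n|\bar X_1|}{L-1}=O_p(n\delta_0/L)=o_p(\log r).
$$
Put $T=\max_{j\ge2}\ell_0(\{j\},0)$. By (S1.7), $\ell_0(\{1\},0)\le T$ with probability tending to one. On that event,
$$
Q_{\{2\}}(\hat\gamma_{\{2\}})\le Q_{\{2\}}(0)=\max(T-b,0)\le Q_{\{1\}}(\hat\gamma_{\{1\}}).
$$
The two models have the same size, so $\mathrm{SELCIC}(\{2\})\le\mathrm{SELCIC}(M_0)$ for all $a$ and $b$. ∎
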